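\documentclass[11pt,a4paper]{article}
\usepackage[top=60pt,bottom=60pt,left=82pt,right=82pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{A One-Step Lyapunov Proof of Stability for the\\ Persistent-Idle Load Distribution Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the \textit{Persistent-Idle} (PI) policy, a dispatcher keeps feeding one server until another runs out of work. Atar, Keslassy, Mendelson, Orda and Vargaftik proved that PI and its batch-splitting variant, PI-Split, are stable whenever the arrival rate is below the total service rate. Their model has i.i.d.\ batches that have finite variance and may be empty, and i.i.d.\ service capacities that are bounded and at least one. Their proof samples the system at random times and combines a state-dependent drift criterion with a moment bound for reflected random walks.

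We give a short proof of both theorems from Foster's criterion, applied to a single time slot. The Lyapunov function is built explicitly from harmonic sums, and its drift follows from two elementary pathwise inequalities. A truncation of the function also gives stability when batches and capacities are only assumed to have finite means, with capacities of positive mean that may be unbounded or zero.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Load Balancing; Persistent-Idle; Heterogeneous Servers; Foster's Criterion}

\section{Introduction}

The Persistent-Idle (PI) policy of Atar, Keslassy, Mendelson, Orda and Vargaftik \cite{PI1} distributes jobs among $n$ parallel servers using only reports of idleness. When some servers are idle, the dispatcher selects one of them. When none is, it stays with its previous selection, however long that queue has become. It was shown in \cite{PI1} that this rule stabilizes heterogeneous servers at every subcritical load, for Bernoulli arrivals and constant service capacities. In \cite{PI2} the same authors proved stability for batch arrivals of finite variance and random capacities that are bounded and at least one. They also treated PI-Split, which may divide a batch among the idle servers.

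The difficulty is that PI can send every arrival to a very long queue while all other queues are nearly empty. In such a state a sum of convex functions of the queue lengths $q_i$ may have positive drift. Both papers therefore observe the system only at the times when the selected server can change. The proof in \cite{PI2}, the only one we know for its model, estimates the change of $\sum_i q_i^{1+\gamma}$ between such times, with $\gamma$ tuned to the load. It needs a drift criterion for intervals of random length, a moment bound for a reflected random walk adapted from \cite{PI1}, a Wald-type identity, and separate estimates for short and long intervals. PI-Split requires an additional case.

We show that all of these ingredients can be dispensed with. Let $l$ be the selected server, let $m$ be the length of the shortest of the \emph{other} queues, and let $\lambda$ be the arrival rate. In the model of \cite{PI2}, at any subcritical load, the function
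\[
\sum_{i=1}^n\sum_{k=1}^{q_i}\Big(1+\frac12+\dots+\frac1k\Big)\;+\;\lambda\sum_{k=1}^{q_l}\min\Big\{1,\frac mk\Big\}
\]
has negative drift over a single time slot outside a finite set. One calculation proves this for both policies (Lemma~\ref{lem:drift}), and Foster's criterion then gives the two stability theorems of \cite{PI2}. A small modification replaces the variance and boundedness assumptions by finite means, and allows capacities of positive mean to vanish in some slots (Theorem~\ref{thm:means}).

Several ingredients have precedents. From \cite{PI1,PI2} we take the idea that the Lyapunov function should grow only slightly faster than linearly, and the observation that $m$ controls the time until the next server becomes idle. Lyapunov functions with slowly increasing derivatives are familiar in scheduling; see \cite{ESP}. Adding a term that depends on the controller's memory goes back at least to Tassiulas \cite{Tas}. The closest instance we know is due to Gamarnik, Tsitsiklis and Zubeldia \cite[Appendix A]{GTZ}, who use $\sum_i q_i^2+c\,q_l$ for a policy that also routes to a remembered server $l$. Their servers report at a constant rate, so a poor choice of $l$ is corrected in bounded expected time. Under PI the correction can take a time of order $m$. What is new here is the second term displayed above, which accounts for this delay.

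Section~\ref{sec:model} describes the model and the two policies. Section~\ref{sec:main} motivates the Lyapunov function, proves the two theorems, and closes with the extension to finite means.

\section{Model}\label{sec:model}

The model is that of \cite{PI2}. We write $\N=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.

\subsection{Persistent Idle}

\T{Arrivals and service capacities.} In slot $t\ge1$, a batch of $a(t)\in\N$ jobs is routed, after which server $i$ completes up to $s_i(t)\in\N$ jobs. The sequences $a(\cdot),s_1(\cdot),\dots,s_n(\cdot)$ are mutually independent, and each is i.i.d. Their means are $\lambda,\mu_1,\dots,\mu_n$, and the load is $\rho=\lambda/\sum_i\mu_i$. Throughout, $\PP(a(1)=0)>0$. Except in Section~\ref{sec:means}, we also assume that for some constant $s_{max}$,
\begin{equation}\label{eq:assume}
\E[a(1)^2]<\infty,\qquad 1\le s_i(t)\le s_{max}\quad\text{for all } i,t.
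\end{equation}

\T{Routing.} Let $Q_i(t)$ be the length of queue $i$ when slot $t$ ends, and call server $i$ \emph{idle} if this length is zero. The whole batch of slot $t$ goes to the \emph{Last-Idle} server $LI(t)$. This server is drawn uniformly, using fresh randomness, from those idle at the end of slot $t-1$. If there are none, $LI(t)=LI(t-1)$. With $a_i(t)$ denoting the number of jobs sent to server $i$,
\begin{equation}\label{eq:rec}
Q_i(t)=[Q_i(t-1)+a_i(t)-s_i(t)]^+,\qquad \sum_{i=1}^n a_i(t)=a(t).
\end{equation}

\T{Markov chain formulation.} The process $X(t)=(Q(t),LI(t))$ is a Markov chain on $\N^n\times[n]$. As in \cite{PI2}, we restrict it to the closed set $\cA$ of states accessible from an empty system. From any state, a long enough run of slots without arrivals empties the system. From an empty system, one such slot leads to each of the states $(0,\dots,0,i)$ with positive probability. Hence $X$ is irreducible and aperiodic on $\cA$.

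\subsection{Persistent Idle with batch splitting}

PI-Split updates $LI$ in the same way, and routes as PI does when no server is idle. Otherwise it divides the batch among the idle servers. The division is an arbitrary fixed function of the queue lengths, the batch size and an independent i.i.d.\ random seed. The resulting chain $X^S$ obeys \eqref{eq:rec}. By the argument above, it is irreducible and aperiodic on the set $\cA^S$ of states that it can reach from an empty system.

\T{The properties we use.} Consider one transition $(q,l)\to(q',l')$ of either chain. Omit the time index from $a,a_i,s_i$, and put $q_{min}=\min_i q_i$. Then:
\begin{itemize}
\item[(P1)] If $q_{min}=0$, then $q_{l'}=0$, and $a_i=0$ whenever $q_i>0$.
\item[(P2)] If $q_{min}>0$, then $l'=l$, and $a_i=0$ whenever $i\ne l$.
\end{itemize}

\section{Main results}\label{sec:main}

Expectation and probability given the initial state $\alpha$ are denoted by $\E_\alpha$ and $\PP_\alpha$.

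\subsection{Overview}

We rely on two textbook facts about an irreducible Markov chain $X$ on a countable set.

\T{Foster's criterion} (\cite{Foster}; \cite[Proposition I.5.3]{Asm}). Suppose that a function $\cL$ with values in $[0,\infty)$ satisfies $\E_\alpha[\cL(X(1))]<\infty$ for every $\alpha$, and $\E_\alpha[\cL(X(1))]-\cL(\alpha)\le-1$ for all but finitely many $\alpha$. Then $X$ is positive recurrent.

\T{Convergence theorem} (\cite[Sections I.3 and I.4]{Asm}). If $X$ is positive recurrent, it has a unique stationary distribution. If it is also aperiodic, the law of $X(t)$ converges to this distribution in total variation from every initial state.

\smallskip
The following motivation plays no part in the proofs. Give the job in position $k$ of any queue the weight $h(k)=w_1+\dots+w_k$, where $w_j\ge0$ are bounded. When all servers are busy, the total weight has drift $\lambda h(q_l)-\sum_i\mu_ih(q_i)$, up to a bounded error. This would suffice if $l$ were a shortest queue. So we must cancel the excess $\lambda(h(q_l)-h(m))$ that arises when $q_l$ exceeds $m=\min_{i\ne l}q_i$.

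Now $m$ falls in every such slot, and when it does, the quantity $\sum_{k\le q_l}\min\{k,m\}w_k$ falls by at least $h(q_l)-h(m)$. This quantity also vanishes when $q_l=0$, so selecting an idle server never increases it. Each arrival raises it by a bounded amount provided that $w_k=O(1/k)$. On the other hand, $h$ must grow large enough to beat the bounded errors. The choice $w_k=1/k$ meets both requirements.

\subsection{Stability of PI}

\begin{theorem}[{\cite[Theorem 3.2]{PI2}}]\label{thm:PI}
Suppose that \eqref{eq:assume} holds and $\lambda<\sum_i\mu_i$. Then
\begin{itemize}
\item[(i)] the chain $X$ on $\cA$ is positive recurrent;
\item[(ii)] it has exactly one stationary distribution $\pi$;
\item[(iii)] $\lim_{t\to\infty}\PP_\alpha(X(t)\in B)=\pi(B)$ for all $\alpha\in\cA$ and $B\subset\cA$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} For integers $x$ and for $m\in\N\cup\{\infty\}$, define
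\[
h(x)=\sum_{k=1}^x\frac1k,\qquad F(x)=\sum_{k=1}^x h(k),\qquad G(x,m)=\sum_{k=1}^x\min\Big\{1,\frac mk\Big\}.
\]
Empty sums are zero, so all three functions vanish for $x\le0$. Set
\begin{equation}\label{eq:L}
\cL(q,l)=\sum_{i=1}^nF(q_i)+\lambda\,G\Big(q_l,\ \min_{i\ne l}q_i\Big),
\end{equation}
where the minimum is $\infty$ if $n=1$. The following lemma is proved immediately after the theorem.

\begin{lemma}\label{lem:drift}
Assume \eqref{eq:assume}, and let $C=\lambda^2+\E[a^2]+\sum_i\E[s_i^2]$. If the transitions of $X$ satisfy \eqref{eq:rec}, {\rm(P1)} and {\rm(P2)}, then for every $\alpha=(q,l)\in\N^n\times[n]$,
\begin{equation}\label{eq:drift}
\E_\alpha[\cL(X(1))]-\cL(\alpha)\le C-(1-\rho)\sum_{i=1}^n\mu_i\,h(q_i).
\end{equation}
\end{lemma}

Since $\rho<1$, $\mu_i>0$ and $h(x)\to\infty$, the right side of \eqref{eq:drift} is at most $-1$ for all but finitely many states. It is finite at every state. Foster's criterion gives (i), and the convergence theorem gives (ii) and (iii). \qed

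\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:drift}.}
Let $X(1)=(q',l')$, $m=\min_{i\ne l}q_i$ and $m'=\min_{i\ne l'}q_i'$. Define
\[
r=\begin{cases}0,&q_{min}=0,\\ h(q_l)-h(q_{min}),&q_{min}>0,\end{cases}
\]
which depends on $\alpha$ only. We bound the changes in the two parts of $\cL$ pathwise.

\T{The first part.} For integers $x$ and $d$, the difference $F(x+d)-F(x)$ is a sum of $|d|$ values $h(k)$, taken with the sign of $d$. Each of them satisfies $|h(k)-h(x)|\le|k-x|\le|d|$. Therefore
\begin{equation}\label{eq:taylor}
F(x+d)-F(x)\le d\,h(x)+d^2 .
\end{equation}
Since $F$ vanishes on the nonpositive integers, $F(q_i')=F(q_i+a_i-s_i)$. By (P1) and (P2), $\sum_i a_ih(q_i)=a\,(h(q_{min})+r)$. Also, $\sum_i(a_i-s_i)^2\le a^2+\sum_is_i^2$. Summing \eqref{eq:taylor} over the servers thus gives
\begin{equation}\label{eq:F}
\sum_i\big(F(q_i')-F(q_i)\big)\le a\,\big(h(q_{min})+r\big)-\sum_is_ih(q_i)+a^2+\sum_is_i^2 .
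\end{equation}

\T{The second part.} We claim that
\begin{equation}\label{eq:G}
G(q'_{l'},m')-G(q_l,m)\le a-r .
\end{equation}
Note that $G$ is nonnegative and nondecreasing in both arguments, and that each of its summands is at most $1$.

If $q_{min}=0$, then $r=0$ and $q_{l'}=0$ by (P1). Hence $G(q'_{l'},m')\le q'_{l'}\le a$, and \eqref{eq:G} holds.

If $q_{min}>0$, then by (P2) we have $l'=l$ and $q'_l\le q_l+a$, while every other queue receives nothing and loses at least one job. Thus $m'\le m-1$, and
\[
G(q'_l,m')\le a+G(q_l,m-1)=a+G(q_l,m)-\sum_{m\le k\le q_l}\frac1k .
\]
The last sum is at least $r$, because $r=0$ when $q_l\le m$, and $r=h(q_l)-h(m)$ otherwise. This proves \eqref{eq:G}.

\T{The drift.} Add $\lambda$ times \eqref{eq:G} to \eqref{eq:F} and take expectations. The terms $\lambda r$ and $-\lambda r$ cancel, leaving
\[
\E_\alpha[\cL(X(1))]-\cL(\alpha)\le C+\lambda h(q_{min})-\sum_i\mu_ih(q_i).
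\]
Finally, $\lambda h(q_{min})=\rho\sum_i\mu_ih(q_{min})\le\rho\sum_i\mu_ih(q_i)$, which gives \eqref{eq:drift}. \qed

\subsection{Stability of PI-Split}

\begin{theorem}[{\cite[Section 3.4]{PI2}}]\label{thm:split}
Suppose that \eqref{eq:assume} holds and $\lambda<\sum_i\mu_i$. For every splitting rule, conclusions {\rm(i)--(iii)} of Theorem~\ref{thm:PI} hold for the chain $X^S$ on $\cA^S$.
\end{theorem}

\noindent\textit{Proof.} The chain is irreducible and aperiodic, and it satisfies \eqref{eq:rec}, (P1) and (P2). Nothing else about the policy was used in the proof of Theorem~\ref{thm:PI}. \qed

\begin{remark}
For both policies, (iii) extends to every initial state in $\N^n\times[n]$. Indeed, \eqref{eq:drift} holds on this whole space, so the usual supermartingale argument shows that the chain visits a fixed finite set infinitely often. An empty system is accessible from each state of that set, so the chain almost surely enters $\cA$, respectively $\cA^S$.
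\end{remark}

\subsection{Stability with finite means only}\label{sec:means}

The proofs of the theorems of \cite{PI2} are now complete. Truncating $h$ and enlarging the coefficient of $G$ removes assumption \eqref{eq:assume}.

\begin{theorem}\label{thm:means}
In the model of Section~\ref{sec:model}, replace \eqref{eq:assume} by the assumption that $0<\mu_i<\infty$ for all $i$. If $\lambda<\sum_i\mu_i$, then the conclusions of Theorems~\ref{thm:PI} and~\ref{thm:split} remain valid.
\end{theorem}

\noindent\textit{Proof.} Let $p=\min_i\PP(s_i\ge1)>0$. By independence, a slot with $a=0$ and all $s_i\ge1$ has positive probability, so irreducibility and aperiodicity follow as before. For an integer $K\ge1$, put $h_K(x)=h(\min\{x,K\})$. Define $F_K$ and $r_K$ as $F$ and $r$ were defined, with $h_K$ in place of $h$, and note that $r_K\le r$. Keeping $G$ unchanged, let
\[
\cL_K(q,l)=\sum_iF_K(q_i)+\frac{\lambda}{p}\,G\Big(q_l,\ \min_{i\ne l}q_i\Big).
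\]

The increments of $h_K$ on $\N$ are nonnegative and nonincreasing, so $|h_K(k)-h_K(x)|\le h_K(|k-x|)$ for all integers $k,x$. Hence \eqref{eq:taylor} holds for $F_K$ and $h_K$, with $|d|\,h_K(|d|)$ in place of $d^2$. Using $|a_i-s_i|\le\max\{a_i,s_i\}$ and $h_K(a_i)\le h_K(a)$, we get
\[
\sum_i\big(F_K(q_i')-F_K(q_i)\big)\le a\,\big(h_K(q_{min})+r_K\big)-\sum_is_ih_K(q_i)+a\,h_K(a)+\sum_is_ih_K(s_i).
\]

The proof of \eqref{eq:G} is unchanged if $q_{min}=0$ or $n=1$. Otherwise, fix $j\ne l$ with $q_j=m$. We always have $m'\le m$, so the left side of \eqref{eq:G} is at most $a$. On the event $\{s_j\ge1\}$ we have $m'\le m-1$, so \eqref{eq:G} itself holds. In all cases, therefore,
\[
\E_\alpha[G(q'_{l'},m')]-G(q_l,m)\le\lambda-pr\le\lambda-pr_K .
\]
Combining the two estimates as in Lemma~\ref{lem:drift} yields, for either policy,
\begin{equation}\label{eq:driftK}
\E_\alpha[\cL_K(q',l')]-\cL_K(\alpha)\le C_K-(1-\rho)\sum_i\mu_ih_K(q_i),
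\end{equation}
where $C_K=\lambda^2/p+\E[a\,h_K(a)]+\sum_i\E[s_ih_K(s_i)]$ is finite.

For each $x$, the ratio $h_K(x)/h(K)$ is at most $1$ and tends to $0$ as $K\to\infty$. By dominated convergence, $C_K/h(K)\to0$. We may thus fix $K$ so that $C_K-(1-\rho)h(K)\min_i\mu_i\le-1$. Then the right side of \eqref{eq:driftK} is at most $-1$ whenever $\max_iq_i\ge K$. Foster's criterion and the convergence theorem complete the proof. \qed

\begin{thebibliography}{9}

\bibitem{PI1}
R.~Atar, I.~Keslassy, G.~Mendelson, A.~Orda, S.~Vargaftik, Persistent-idle load-distribution, Stochastic Systems 10~(2) (2020) 152--169.

\bibitem{PI2}
R.~Atar, I.~Keslassy, G.~Mendelson, A.~Orda, S.~Vargaftik, On the persistent-idle load distribution policy under batch arrivals and random service capacity, arXiv:2103.12140 (2021).

\bibitem{ESP}
A.~Eryilmaz, R.~Srikant, J.~R. Perkins, Stable scheduling policies for fading wireless channels, IEEE/ACM Transactions on Networking 13~(2) (2005) 411--424.

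\bibitem{Tas}
L.~Tassiulas, Linear complexity algorithms for maximum throughput in radio networks and input queued switches, in: Proceedings of IEEE INFOCOM, 1998, pp. 533--539.

\bibitem{GTZ}
D.~Gamarnik, J.~N. Tsitsiklis, M.~Zubeldia, Stability, memory, and messaging trade-offs in heterogeneous service systems, Mathematics of Operations Research, doi:10.1287/moor.2021.1191; arXiv:2007.07219.

\bibitem{Foster}
F.~G. Foster, On the stochastic matrices associated with certain queuing processes, Annals of Mathematical Statistics 24~(3) (1953) 355--360.

\bibitem{Asm}
S.~Asmussen, Applied Probability and Queues, 2nd ed., Springer, 2003.

\end{thebibliography}

\end{document}
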